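# Efficient Blind Separation When Sources Have Unknown Variance Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider blind separation of sources that are products of independent signals and mutually dependent activity levels, with both laws unknown. Kawanabe and Müller (2005) showed that quasi maximum likelihood (QML) estimation remains locally consistent in this model, provided that certain determinants do not vanish. We determine how accurately the demixing matrix can be estimated and construct an estimator that reaches this accuracy. It uses estimating functions which compare two time points and are exactly unbiased for every sequence of activity levels. The estimator is asymptotically Gaussian without symmetry, smoothness or mixing assumptions, and its asymptotic covariance is no larger than that of any QML estimator. Under finite Fisher information it is locally asymptotically minimax for symmetric signals, and also for skewed signals that satisfy moment and nonvanishing conditions. For symmetric signals it attains the Cramér–Rao bound of an observer who knows both laws. We give an example in which the QML determinant vanishes for every nonlinearity while the new estimator remains efficient.

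**Keywords:** blind source separation, variance dependencies, estimating functions, semiparametric efficiency, adaptive estimation

## 1. Introduction

Blind source separation (BSS) is a standard tool in the analysis of speech, brain recordings and economic time series. In its simplest form, $n$ hidden signals $s(t)=(s_1(t),\dots,s_n(t))^\top$ are observed through an unknown invertible matrix,

$$x(t)=As(t),\qquad t=1,\dots,T,$$

and one wishes to estimate the demixing matrix $B=A^{-1}$. Independent component analysis (ICA) assumes independent sources. There the best possible accuracy is known (Amari and Cardoso, 1997), and it is attained by estimators that learn the source densities (Chen and Bickel, 2006).

Real sources are often active at the same times. Hyvärinen and Hurri (2004) modeled this by multiplying independent signals with activity levels of unspecified joint law. Kawanabe and Müller (2005, Theorem 3) proved that the quasi maximum likelihood (QML) method of ICA stays locally consistent in this model under a determinant condition. They left the construction of more efficient methods open. The ICA solution does not carry over, because the score is no longer unbiased when the nuisance laws are misspecified. Kawanabe (2004) observed this and proposed an estimating function close to the score.

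Later work has concentrated on identification. Lewis (2021) uses autocovariances of squared shocks. Mesters and Zwiernik (2024) and Ribot et al. (2025) use zeros of moment or cumulant tensors and study minimum distance estimators. The efficiency statements of Mesters and Zwiernik are relative to the chosen moment restrictions. Xu et al. (2026) and Bi et al. (2026) treat scales that change between labeled domains. To our knowledge, the efficiency bound of the model with hidden activity levels has been neither found nor attained.

We strengthen the theorem of Kawanabe and Müller in three steps. First, we construct an estimator that is $\sqrt T$-consistent under a strictly weaker rank condition and at least as accurate as every QML estimator (Theorem 2, Proposition 3). Second, we show that for symmetric signals it loses nothing by not knowing the two nuisance laws (Theorem 5). Third, we prove a matching lower bound over all estimators, which also covers skewed signals (Theorem 7).

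The main new ingredient is a family of estimating functions obtained by exchanging two hidden signal values, together with a proof that these functions and the usual ones exhaust the information. Several other ideas are borrowed. Removing a nuisance law by pairwise comparison is familiar in econometrics (Honoré and Powell, 1994). So is approaching an efficiency bound with many optimally weighted, regularized moment conditions (Chamberlain, 1987; Carrasco and Florens, 2000). Adaptation through symmetry follows Bickel (1982), and the passage between fixed and random incidental parameters is in the spirit of Bickel and Klaassen (1986).

Section 2 describes the model and Section 3 recalls the QML method. Section 4 introduces the estimating functions and the estimator. The main results are in Section 5, and Section 6 gives an example. Two technical proofs are placed in the appendices.

## 2. The Variance-Dependent Model and Its Neighborhoods

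Fix $q\in(2,3)$. The sources are

$$s_i(t)=v_i(t)z_i(t),$$

where

(i) the activity levels $V=(v_i(t))$ are nonnegative and independent of $Z=(z_i(t))$;

(ii) the $z_i(t)$ are independent over $i$ and $t$, and $z_i(t)$ has law $\rho_i$;

(iii) each $\rho_i$ has mean zero and a finite $q$-th absolute moment.

We do not normalize the variance of $z_i$, since a constant can be moved into $v_i$. After reordering and rescaling the sources, $B$ has unit diagonal. The invertible matrices with unit diagonal form an open set $\Theta$ of dimension $d=n(n-1)$. A direction in $\Theta$ is a matrix $h$ with zero diagonal, which we also regard as a vector in $\mathbb R^d$. We write $H=hA$.

A *window* of half-width $m$ is a segment $S_t=(s(t-m),\dots,s(t+m))$, and likewise $X_t$ for the data. In a sample of length $T$, time is read modulo $T$.

Since we may condition on $V$, we treat it as an unknown deterministic sequence. Let $\mu_m(V)$ be the empirical law of its windows of half-width $m$. Let $\mu$ be the law of a stationary activity process with finite $q$-th moments, and let $\mu_m$ be its window law. The neighborhood $\mathcal U_{T,\delta}$ of $(B,\rho,\mu)$ consists of all $(B^*,\rho^*,V^*)$ in the model, with $V^*$ of length $T$, such that

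$$|B^*-B|+\sum_i\mathcal W_q(\rho_i^*,\rho_i)+\sum_{m\ge0}2^{-m}\min\{1,\mathcal W_q(\mu_m(V^*),\mu_m)\}\le\delta. \tag{1}$$

Here $\mathcal W_q$ is the Wasserstein distance, which metrizes weak convergence together with convergence of $q$-th moments. A sequence $(B_T,\rho_T,V_T)$ *approaches* $(B,\rho,\mu)$ if it lies in $\mathcal U_{T,\delta_T}$ for some $\delta_T\to0$.

By the ergodic theorem, this covers almost every path of a stationary ergodic activity process with finite $q$-th moments, however slowly it mixes. It also covers periodic activity levels. Unless a finite sample is under discussion, expectations refer to the stationary model $(B,\rho,\mu)$.

## 3. Semiparametric Estimation by Quasi Maximum Likelihood

The QML method chooses nonlinearities $\varphi_i\in C^1$ and solves

$$\sum_t\varphi_i(y_i(t))\,y_j(t)=0,\qquad i\ne j,$$

where $y(t)$ is the demixed signal. Further equations fix the scales. Absorbing these scales into $\varphi_i$, we have $\mathrm E[\varphi_i(s_i)s_i]=1$. We assume that $\varphi_i(s_i)^2s_j^2$ and $\dot\varphi_i(s_i)s_j^2$ are integrable for all $i,j$.

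The Jacobian $\Gamma_\varphi$ of the equations is given by

$$(\Gamma_\varphi h)_{ij}=\mathrm E[\dot\varphi_i(s_i)s_j^2]\,H_{ij}+\mathrm E[\varphi_i(s_i)s_i]\,H_{ji}. \tag{2}$$

The off-diagonal part of $H$ determines $h$: if $H$ is diagonal, then $h=HB$ has diagonal $H$, so $H=0$. Hence $\Gamma_\varphi$ is invertible exactly when

$$\mathrm E[\dot\varphi_i(s_i)s_j^2]\;\mathrm E[\dot\varphi_j(s_j)s_i^2]\ne1\qquad\text{for all }i\neq j. \tag{3}$$

This is the stationary form of condition (28) of Kawanabe and Müller (2005). Under it and further regularity conditions, their estimator is locally consistent and asymptotically Gaussian with covariance $\Omega_\varphi/T$, where

$$\Omega_\varphi=\Gamma_\varphi^{-1}\,\mathrm{Cov}\{(\varphi_i(s_i)s_j)_{i\ne j}\}\,\Gamma_\varphi^{-\top}.$$

## 4. Pairwise Estimating Functions for Blind Separation

The QML equations use only the fact that each source has mean zero given the others. The model also says that $z_i(t)$ and $z_i(t')$ have the same law. We now turn this into estimating functions.

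### 4.1 Mean Kernels and Swap Kernels

Fix an index $i$ and write a window as $Y=(y,w)$, where $y$ is the $i$-th coordinate at the central time and $w$ collects all other coordinates. For two windows define

$$\kappa(Y,Y')=y\,g(w)+y'g(w'), \tag{4}$$

$$\kappa(Y,Y')=\operatorname{sgn}(y)\,1\{yy'<0\}\,\big\{\chi(|yy'|,w,w')-\chi(|yy'|,w',w)\big\}. \tag{5}$$

In the *mean kernel* (4), $g$ is either $1$ or a compactly supported $C^2$ function of some coordinates of $w$. In the *swap kernel* (5), $\chi$ is $C^2$ with compact support, and its first argument ranges over $(0,\infty)$. Both kernels are $C^2$ and symmetric in $(Y,Y')$.

**Proposition 1** *Let $S,S'$ be source windows with arbitrary fixed activity levels, built from independent signals with the same laws $\rho_1,\dots,\rho_n$. Then $\mathrm E\,\kappa(S,S')=0$ for every kernel (4) or (5).*

**Proof** Write $y=vz$ and $y'=v'z'$. For (4), $z$ has mean zero and is independent of $w$, and likewise for $z'$. For (5), exchange $z$ and $z'$. This preserves the joint law and leaves $w$, $w'$ and $yy'=vv'zz'$ unchanged. On the event $yy'<0$ it reverses the sign of $y$, and hence that of $\kappa$. □

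### 4.2 Construction of the Estimator

We fix a dictionary $\kappa_1,\kappa_2,\dots$ once and for all. For each $i$, each half-width, each choice of coordinates and each rational box, take countable $C^2$-dense families of functions $g$ and $\chi$ supported in that box. Include $g=1$. Rescale each function so that it and its first two derivatives have norm at most one. List the kernels so that $\kappa_k$ has half-width at most $k$.

Let $K=\lfloor\log T\rfloor$ and $\boldsymbol\kappa=(\kappa_1,\dots,\kappa_K)^\top$. Let $D$ be the set of pairs $(t,t')$ at cyclic distance greater than $2K$. Define

$$U(B^*)=\frac1{2T^2}\sum_{(t,t')\in D}\boldsymbol\kappa(B^*X_t,B^*X_{t'}).$$

By Proposition 1, $U$ has mean exactly zero at the true matrix, for all $\rho$ and $V$.

Given a compact search region $\mathcal C\subset\Theta$, let the pilot estimator $\tilde B$ minimize $\sum_{k\le K}2^{-k}U_k^2$ over $\mathcal C$. Let $\hat\Gamma=\partial U(\tilde B)$ be the $K\times d$ Jacobian, and put

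$$\hat f_t=\frac1T\sum_{t':(t,t')\in D}\boldsymbol\kappa(\tilde BX_t,\tilde BX_{t'}),\qquad \hat\Sigma=\frac1T\sum_{(t,u)\notin D}\hat f_t\hat f_u^\top,\qquad \hat W=(\hat\Sigma+K^{-1}I)^{-1}.$$

Our estimator is

$$\hat B=\tilde B-\hat M\,U(\tilde B),\qquad \hat M=(\hat\Gamma^\top\hat W\hat\Gamma)^{-1}\hat\Gamma^\top\hat W. \tag{6}$$

If an inverse does not exist, we set $\hat B=\tilde B$.

## 5. Efficiency Results for Variance-Dependent Blind Source Separation

We first derive the asymptotic distribution of $\hat B$. We then compare it with the bound for known nuisance laws, and finally with all other estimators.

### 5.1 Asymptotic Distribution of the Estimator

Primes denote an independent copy of a stationary window, and $\mathrm E'$ is expectation over that copy. Put

$$\bar U_j(B^*)=\tfrac12\mathrm E\,\kappa_j(B^*X_0,B^*X'),\qquad f_j(Y)=\mathrm E'\kappa_j(Y,S').$$

Let $\Gamma^{(k)}$ be the Jacobian of $(\bar U_j)_{j\le k}$ at $B$. Let $\Sigma^{(k)}$ have entries $\sum_t\mathrm E[f_j(S_0)f_l(S_t)]$ for $j,l\le k$. Since $\mathrm E[f_j(S_0)\mid V]=0$, only overlapping windows contribute to this sum.

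Define $\mathcal I_k=\Gamma^{(k)\top}(\Sigma^{(k)}+k^{-1}I)^{-1}\Gamma^{(k)}$. The identity

$$h^\top\mathcal I_kh=\max_{c\in\mathbb R^k}\big\{2c^\top\Gamma^{(k)}h-c^\top\Sigma^{(k)}c-|c|^2/k\big\} \tag{7}$$

shows that $\mathcal I_k$ increases with $k$ in the semidefinite order. Our rank condition is

**(R)** $\Gamma^{(k)}$ has rank $d$ for some $k$.

Under (R), the limit $\Omega=\lim_k\mathcal I_k^{-1}$ exists. We call $\mathcal C$ *admissible* if $B$ is interior to it and is the only common zero of the $\bar U_j$ in it. Under (R), every sufficiently small closed ball about $B$ is admissible. Localization serves only to exclude other exact solutions, so $\mathcal C$ may otherwise be arbitrarily large.

**Theorem 2** *Assume (R) and let $\mathcal C$ be admissible. Along every sequence approaching $(B,\rho,\mu)$ there are deterministic matrices $\Omega_T\preceq\Omega+o(1)I$ such that the Prokhorov distance between the law of $\sqrt T(\hat B-B_T)$ and $N(0,\Omega_T)$ tends to zero. Moreover, $\hat M\hat\Sigma\hat M^\top-\Omega_T\to0$ in probability. The same holds with any other $\sqrt T$-consistent pilot.*

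**Proof** See Appendix A.

**Proposition 3** *If (3) holds for some choice of nonlinearities, then (R) holds. Furthermore, $\Omega\preceq\Omega_\varphi$ for every such choice.*

**Proof** Cut off $\varphi_i$ smoothly at a large radius and mollify it, obtaining $g_i\in C_c^2$. By the integrability assumptions of Section 3, the Jacobian (2) and the covariance of the functions $g_i(s_i)s_j$ can be made arbitrarily close to those of QML. The derivative of a cutoff at radius $r$ contributes only $O(r^{-1}\mathrm E[|\varphi_i(s_i)|s_j^2])$. By density, we may take the $g_i(s_i)s_j$ to be multiples of functions $f_l$ from the dictionary. Their Jacobian is then invertible, which gives (R).

If $M\Gamma^{(k)}=I$, the Gauss–Markov inequality gives $M(\Sigma^{(k)}+k^{-1}I)M^\top\succeq\mathcal I_k^{-1}$. Padding $M$ with zeros and letting the dictionary grow yields $M\Sigma^{(k)}M^\top\succeq\Omega$. Apply this to the inverse Jacobian of the approximating equations and let $g_i\to\varphi_i$. □

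### 5.2 Adaptivity for Symmetric Signals

For the rest of Section 5 we assume finite Fisher information:

**(F)** Each $\rho_i$ has an absolutely continuous density, also written $\rho_i$, and $\psi_i=-\dot\rho_i/\rho_i$ satisfies $\mathrm E[(1+z_i^2)\psi_i(z_i)^2]<\infty$. Moreover, $v_i>0$ and $\mathrm E(v_j/v_i)^2<\infty$ for all $i,j$.

If $V$ were observed, the score at one time in direction $h$ would be

$$\ell_H=\operatorname{tr}H-\sum_{i,j}H_{ij}\,\psi_i(z_i)\,s_j/v_i .$$

Under (F), the square root of the joint density of $(V,X)$ has square-integrable derivatives along linear transformations of $X$. The model is therefore differentiable in quadratic mean. This property passes to $X$ alone, whose score is the conditional expectation of $\sum_t\ell_H(t)$ (van der Vaart, 1998, Section 25.5).

Call $F$ *local* if it is a square-integrable function of finitely many $(v(t),z(t))$ and $\mathrm E[F\mid V]=0$. With $\tau$ the time shift, set

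$$\langle F,G\rangle=\sum_t\mathrm E[F\cdot\tau^tG],\qquad\text{so that}\qquad\|F\|^2=\lim_{N\to\infty}\frac1N\,\mathrm E\Big(\sum_{t\le N}\tau^tF\Big)^2 .$$

Let $\mathcal H$ be the resulting Hilbert space. In it, a function is identified with its shifts. If $F$ involves $b$ consecutive times, then

$$\|F\|^2\le b\,\mathrm EF^2. \tag{8}$$

To see this, split the sum into the $b$ residue classes of $t$, within each of which the terms are uncorrelated.

Let $\mathcal F\subset\mathcal H$ be the closed span of the $f_j(S_0)$, and let $\Pi$ be the projection onto it. Compactly supported $C^2$ functions are dense in $L^2$ of any finite Borel measure on an open Euclidean set. Hence, by (8), $\mathcal F$ contains every square-integrable function $y\,g(w)$. It also contains

$$f_\chi(y,w)=\operatorname{sgn}(y)\,\mathrm E'\big[\chi(|yy'|,w,w')-\chi(|yy'|,w',w);\ yy'<0\big] \tag{9}$$

for every bounded Borel $\chi$. Let $\ell_H^\circ$ denote $\ell_H$ with the diagonal of $H$ set to zero.

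**Lemma 4** *Under (F), $\mathcal I=\lim_k\mathcal I_k$ is finite and $h^\top\mathcal Ih=\|\Pi\ell_H\|^2=\|\Pi\ell^\circ_H\|^2$. Condition (R) holds exactly when $\mathcal I$ is nonsingular, and then $\Omega=\mathcal I^{-1}$.*

**Proof** Each $f_j$ is $C^1$, and both it and its gradient grow at most linearly. Integration by parts given $V$ shows that, for any matrix $H$,

$$\frac{d}{d\epsilon}\mathrm Ef_j((I+\epsilon H)S_0)\Big|_{\epsilon=0}=-\langle f_j,\ell_H\rangle .$$

For $H=hA$, the left side is $(\Gamma^{(k)}h)_j$ by the symmetry of $\kappa_j$. For diagonal $H$ it vanishes by Proposition 1, since $I+\epsilon H$ only rescales the activity levels. Letting $k\to\infty$ in (7) gives the formula for $\mathcal I$. Finally, the kernel of $\mathcal I$ is the decreasing intersection of the kernels of the $\Gamma^{(k)}$. □

When the activity levels are constant, $\ell_H^\circ$ is a sum of functions $y\,g(w)$, and $\mathcal I$ is the usual information of ICA. For general activity levels we first consider the condition

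**(S)** every $\rho_i$ is symmetric about zero.

Let $J_T$ be the Fisher information for $B$ in $x(1),\dots,x(T)$ when $V\sim\mu$ and both $\rho$ and $\mu$ are known, apart from one nuisance scale factor per source.

**Theorem 5** *Under (F) and (S), $J_T\preceq T\mathcal I$ for every $T$, and $J_T/T\to\mathcal I$. Thus, under the conditions of Theorem 2, $\hat B$ attains the asymptotic Cramér–Rao bound for known $\rho$ and $\mu$.*

**Proof** Put $\bar\ell=\mathrm E[\sum_{t\le T}\ell_H^\circ(t)\mid s(1),\dots,s(T)]$. It is a sum of terms, each odd in two coordinates $s_i(t)$ and $s_j(t)$. The rest of the score is a combination of the scale scores, which are even in every coordinate and hence orthogonal to $\bar\ell$. Therefore $h^\top J_Th=\mathrm E\bar\ell^2$.

We claim that $\mathcal F$ contains every square-integrable $F(y,w)$ that is odd in $y=s_i(0)$ and in $s_j(0)$, where $j\ne i$. Take $\chi=r^\alpha g(w)$ in (9), with $\alpha$ purely imaginary and $g$ bounded and odd in $s_j(0)$. Real and imaginary parts are treated separately. The second term of (9) vanishes by oddness, so

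$$f_\chi=\tfrac12\,\mathrm E|y'|^\alpha\cdot\operatorname{sgn}(y)|y|^\alpha g(w).$$

The function $\mathrm E|y'|^\alpha$ is continuous on $0\le\operatorname{Re}\alpha\le2$, analytic inside, and not identically zero. It therefore vanishes on no interval of the imaginary axis. By continuity, $\operatorname{sgn}(y)|y|^\alpha g(w)\in\mathcal F$ for all imaginary $\alpha$.

Suppose that $F$ has the stated oddness and is orthogonal in $L^2$ to all these functions. By parity, it is also orthogonal to those with even $g$. Since $F\operatorname{sgn}(y)$ is a function of $(\log|y|,w)$, Fourier uniqueness gives $F=0$. With (8), this proves the claim.

It follows that $\bar\ell\in\mathcal F$, and

$$\mathrm E\bar\ell^2=\langle\bar\ell,\ell_H^\circ\rangle\le(T\,\mathrm E\bar\ell^2)^{1/2}\,\|\Pi\ell_H^\circ\|.$$

Hence $J_T\preceq T\mathcal I$. Conversely, let $f$ be a finite combination of the $f_j$, and let $G$ be the sum of its shifts that fit inside $\{1,\dots,T\}$. Then

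$$\mathrm E\bar\ell^2\ge2\,\mathrm E[G\bar\ell]-\mathrm EG^2=T\{2\langle f,\ell_H^\circ\rangle-\|f\|^2\}+O(1).$$

Divide by $T$, take the lower limit, and then take the supremum over $f$. □

The estimator does not assume or test symmetry. Theorem 2 remains valid when (S) fails.

### 5.3 Local Minimax Optimality

For skewed signals we replace (S) by the following condition.

**(N)** Each $\rho_i$ is positive everywhere, and $|z_i|$, $v_i$ and $1/v_i$ have moments of all orders. Moreover, for each $i$ and each complex $\alpha$ with $-\frac12\le\operatorname{Re}\alpha\le\frac32$, there are a window $(y,w)$ with $y=s_i(0)$, a sign $\sigma$ and a bounded $g$ such that

$$\mathrm E[|y|^\alpha g(w);\ \sigma y>0]\ne0. \tag{10}$$

For $g=1$, the left side is $\mathrm Ev_i^\alpha\cdot m_\sigma(\alpha)$, where $m_\sigma(\alpha)=\mathrm E[|z_i|^\alpha;\sigma z_i>0]$. The first factor has no zeros for lognormal activity levels, whatever their dependence. It then suffices that $m_+$ and $m_-$ have no common zero, which is true for Gaussian and Laplace signals.

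It is also true for $(1-\epsilon)\rho+\epsilon N(0,1)$, for all but countably many $\epsilon\in(0,1)$, whenever $\rho$ is a bounded asymmetric density with all moments. Indeed, a common zero must be one of the countably many zeros of $m_+-m_-$ for $\rho$. Each such point excludes at most one $\epsilon$, because the Gaussian transform has no zeros.

Call $a(z_i)$ a *signal score* if $a$ is bounded and $\mathrm Ea(z_i)=\mathrm E[z_ia(z_i)]=0$. Signal scores are dense in the orthogonal complement of $\{1,z_i\}$ in $L^2(\rho_i)$.

**Lemma 6** *Under (F) and (N), there are stationary activity laws $\mu^\eta$, $0<\eta<3/7$, which satisfy (F) and whose window laws converge in $\mathcal W_q$ to those of $\mu$ as $\eta\to0$. Their information matrices $\mathcal I^\eta$ and spaces $\mathcal F^\eta$ have the following properties.*

*(a) $\mathcal I^\eta\preceq\mathcal I+o(1)I$ as $\eta\to0$.*

*(b) Under $\mu^\eta$, every local function of the sources alone that is orthogonal in $\mathcal H$ to all signal scores belongs to $\mathcal F^\eta$.*

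**Proof** See Appendix B.

Let $L\ge0$ be a bounded continuous loss with convex symmetric sublevel sets. For an estimator $\check B$, define

$$\mathcal R_{T,\delta}(\check B)=\sup_{(B^*,\rho^*,V^*)\in\mathcal U_{T,\delta}}\mathrm E_{B^*,\rho^*,V^*}\,L\big(\sqrt T(\check B-B^*)\big).$$

**Theorem 7** *Assume (F) and either (S) or (N). If (R) holds and $\mathcal C$ is admissible, then for every estimator sequence $\check B$ and every $\delta_0>0$,*

$$\liminf_{T\to\infty}\mathcal R_{T,\delta_0}(\check B)\ \ge\ \int L\,dN(0,\mathcal I^{-1})\ =\ \lim_{\delta\downarrow0}\limsup_{T\to\infty}\mathcal R_{T,\delta}(\hat B).$$

*If (R) fails, no estimator is $\sqrt T$-consistent uniformly over $\mathcal U_{T,\delta_0}$, for any $\delta_0>0$.*

**Proof** For the upper bound on the risk of $\hat B$, apply Theorem 2 along nearly worst parameters with $\delta_T\to0$. Then use Anderson's inequality, by which $\int L\,dN(0,\Omega)$ is nondecreasing in $\Omega$.

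For the lower bound, fix $\epsilon>0$. Under (S) put $\tilde\mu=\mu$. Under (N) put $\tilde\mu=\mu^\eta$, with $\eta$ so small that $\mathcal I^\eta\preceq\mathcal I+\epsilon I$. Generate $V$ from independent blocks of length $b$, each distributed as a segment of $\tilde\mu$.

Asymptotically, at most a fraction $2m/b$ of the windows of half-width $m$ cross a block boundary. By the strong law, $\mu_m(V)$ converges in $\mathcal W_q$ to a law within $O(b^{-1/q})$ of $\tilde\mu_m$. Choose $\eta$ small and then $b$ large. The last sum in (1) is then below $\delta_0/2$ with probability tending to one.

Consider parametric submodels indexed by $\theta\in\mathbb R^d$. The demixing matrix is $B+\theta$, the signal densities are $\rho_i(1+\theta^\top a_i)$, and the block law is multiplied by $1+\theta^\top\beta$. The entries of $a_i$ are signal scores, and $\beta$ is a bounded centered function of the activity block. The score of one observed block in direction $h$ is

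$$\mathrm E\Big[\sum_{t\le b}\ell_H(t)+\sum_{t\le b}\sum_ih^\top a_i(z_i(t))+h^\top\beta\ \Big|\ s(1),\dots,s(b)\Big].$$

Let $G_h$ be the residual of the first term after $L^2$ projection onto the closed span of all possible second and third terms. We claim that

$$\mathrm EG_h^2\le b\,h^\top(\mathcal I+\epsilon I)h. \tag{11}$$

Under (S), each $1-z_i\psi_i(z_i)$ is a limit of signal scores. Hence $\mathrm EG_h^2\le h^\top J_bh$, and Theorem 5 gives (11).

Under (N), orthogonality to all $\beta$ gives $\mathrm E[G_h\mid V]=0$. Orthogonality to all $a_i$ gives the remaining hypothesis of Lemma 6(b), so $G_h\in\mathcal F^\eta$. By (8) and Lemma 4,

$$\mathrm EG_h^2=\langle G_h,\ell_H\rangle\le(b\,\mathrm EG_h^2)^{1/2}(h^\top\mathcal I^\eta h)^{1/2},$$

which again gives (11).

Since $G_h$ is linear in $h$, we can choose $a_i$ and $\beta$ so that the information per block is at most $b(\mathcal I+2\epsilon I)$. Supply with each block an independent $N(\theta,(b\epsilon)^{-1}I)$ observation, which an estimator may ignore. The information $J$ per block is now nonsingular and at most $b(\mathcal I+3\epsilon I)$.

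We use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). For $N$ independent observations from a model differentiable in quadratic mean at $0$ with nonsingular information $J$, and for any loss $L_0\ge0$ with convex symmetric sublevel sets, it states that

$$\sup_{E\text{ finite}}\liminf_N\max_{h\in E}\mathrm E_{h/\sqrt N}\,L_0(\sqrt N\check\theta-h)\ge\int L_0\,dN(0,J^{-1}).$$

Apply it with $N=\lceil T/b\rceil$ and $L_0=L(c\sqrt b\,\cdot)$, and let $c\uparrow1$. By contiguity, under each of these local parameters the realized triple lies in $\mathcal U_{T,\delta_0}$ with probability tending to one. Since $L$ is bounded, conditioning on $V$ gives

$$\liminf_T\mathcal R_{T,\delta_0}(\check B)\ge\int L\,dN\big(0,(\mathcal I+3\epsilon I)^{-1}\big).$$

Under (R), let $\epsilon\to0$. This proves the inequality and, applied to $\hat B$, completes the equality. If $\mathcal I$ is singular, take $L(x)=\min(1,|x|/r)$. The bound tends to one for every $r$, which excludes uniform tightness. □

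## 6. An Example in Which Every QML Method Is Singular

Let $n=2$ and $B=I$, and let both signals have density $\frac{15}{16}(1-z^2)^2$ on $[-1,1]$. This is the law of one coordinate of a uniform unit vector in $\mathbb R^7$. Thus $rz$ is standard Gaussian when $r$ is independent of $z$ and has the chi density $p$ with seven degrees of freedom.

Choose $\beta$ with $|\beta|\le1$, $\mathrm E\beta(r)=\mathrm E[r^2\beta(r)]=0$ and $\mathrm E[r^4\beta(r)]\ne0$. Let the vectors $v(t)$ be independent with density

$$p(v_1)\,p(v_2)\,\{1+\beta(v_1)\beta(v_2)\}.$$

Conditions (F) and (S) hold. Each source is standard Gaussian, and $\mathrm E[s_j^2\mid s_i]=1$ for $i\ne j$. Gaussian integration by parts gives

$$\mathrm E[\dot\varphi_i(s_i)s_j^2]=\mathrm E[\varphi_i(s_i)s_i]=1,$$

so (3) fails for every choice of nonlinearities. More generally, along a rotation the derivative of any mean-independence equation $\mathrm E[s_j(0)g(w)]=0$ with $g$ as in (4) is $\pm\mathrm E[s_j^2\partial_ig-s_ig]=0$. Adding lags or further equations of this type therefore does not help.

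Nevertheless, (R) holds. By Theorem 5 and independence over time, $\mathcal I=J_1$. Suppose $h^\top J_1h=0$ with $h\neq0$. The score then vanishes, so the law of $s$ is invariant under $e^{\epsilon h}$ for all $\epsilon$. Its covariance is $I$, so $h$ is antisymmetric and the law is rotation invariant. A rotation invariant law with standard Gaussian marginals is standard Gaussian. This contradicts

$$\mathrm E[s_1^4s_2^4]=9+\big(\mathrm Ez^4\cdot\mathrm E[r^4\beta(r)]\big)^2>9.$$

Hence (R) is strictly weaker than (3). On any admissible region, $\hat B$ is $\sqrt T$-consistent and efficient here, and the swap kernels are indispensable.

## 7. Conclusions

Exchanging two values of a hidden signal gives estimating functions that are unbiased for all activity levels. Combined with the usual mean conditions, they yield an estimator that is asymptotically at least as accurate as every QML estimator. Under (F) and either (S) or (N), it is locally minimax, and its rank condition is necessary for locally uniform $\sqrt T$-consistency. For symmetric signals, ignorance of both nuisance laws has no first-order cost.

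We have not proved optimality when both (S) and (N) fail. We use slightly more than two moments, whereas QML with bounded nonlinearities needs only two. The search region must exclude other exact solutions, and we have not addressed global identifiability. The results are asymptotic, and the choice of dictionary for moderate samples remains to be studied.

## Appendix A. Proof of Theorem 2

Expectations of sample quantities refer to $(B_T,\rho_T,V_T)$. Let $N_t=1+|S_t|$ for windows of half-width $K$, so that $T^{-1}\sum_t\mathrm EN_t^q\le CK^2$. We write $\lesssim$ for an inequality up to a constant times a fixed power of $K$. A quantity is *negligible* if it is $O_P(T^{-c})$ for some $c>0$. Factors that are powers of $K$ preserve negligibility.

View $\kappa_k(B^*X_t,B^*X_{t'})$ as a function of $B^*$ in a bounded set. By the chain rule, its $j$-th derivative is at most $C(N_tN_{t'})^{j+1}$ for $j=0,1,2$, uniformly in $k$. By interpolation, changing $B^*$ by $\Delta$ changes the kernel and its first derivative by at most

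$$C(N_tN_{t'})^{q/2}|\Delta|^{q/2-1}\qquad\text{and}\qquad C(N_tN_{t'})^q|\Delta|^{q-2}, \tag{12}$$

respectively. Until Section A.4 we assume $\tilde B-B_T=O_P(T^{-1/2})$.

### A.1 Linearization

Put

$$f_{T,t}=\frac1T\sum_{t':(t,t')\in D}\mathrm E[\boldsymbol\kappa(S_t,S_{t'})\mid S_t].$$

These vectors are centered by Proposition 1, and $|f_{T,t}|\lesssim N_t$. For $(t,t')\in D$, let $r_{tt'}$ be $\boldsymbol\kappa(S_t,S_{t'})$ minus its conditional expectations given $S_t$ and given $S_{t'}$. It has conditional mean zero given either window.

Consequently, $r_{tt'}$ and $r_{uu'}$ are uncorrelated unless both $t$ and $t'$ are within $2K$ of $\{u,u'\}$. Each term is thus correlated with $O(K^2)$ others. Since $\mathrm E|r_{tt'}|^2\lesssim\mathrm EN_t^2\,\mathrm EN_{t'}^2$, we obtain

$$\mathrm E\Big|U(B_T)-\frac1T\sum_tf_{T,t}\Big|^2=\mathrm E\Big|\frac1{2T^2}\sum_Dr_{tt'}\Big|^2\lesssim T^{-2}. \tag{13}$$

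The same argument with windows of half-width $k$ gives

$$\mathrm EU_k(B_T)^2\le Ck^C/T\qquad(k\le K). \tag{14}$$

### A.2 The Weights

Let $\Gamma_T=\mathrm E\,\partial U(B_T)$ and $\Sigma_T=\mathrm{Cov}(T^{-1/2}\sum_tf_{T,t})$. These are the expectations of

$$\partial U(B_T)\qquad\text{and}\qquad\frac1T\sum_{(t,u)\notin D}f_{T,t}f_{T,u}^\top.$$

The summands are $\lesssim N_t^2N_{t'}^2$ and $\lesssim N_tN_u$, respectively. Set a summand to zero when one of its factors $N$ exceeds $T^{1/16}$. This changes each average by $\lesssim T^{-(q-2)/16}$ in $L^1$. The truncated averages have variance $\lesssim T^{-1/2}$, because disjoint windows are independent. Both averages therefore differ negligibly from their expectations. By (12), $\hat\Gamma-\Gamma_T$ is negligible.

Next, $T^{-1}\sum_t|\hat f_t-f_{T,t}|^2$ is negligible. The effect of replacing $\tilde B$ by $B_T$ is controlled by the first bound in (12). After this replacement, and given $S_t$, the difference is an average of centered $2K$-dependent terms, with second moment $\lesssim N_t^2/T$. By the Cauchy–Schwarz inequality, $\hat\Sigma-\Sigma_T$ is negligible.

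Now fix $k$. By (1), the average law of the source windows of any fixed width converges in $\mathcal W_q$ to the stationary law. Filling in the pairs outside $D$ with independent copies changes the expected averages by

$$\lesssim T^{-1}\max_t\mathrm EN_t^2\lesssim T^{2/q-1}.$$

Hence the first $k$ rows of $\Gamma_T$ converge to $\Gamma^{(k)}$. Likewise, the first $k$ entries of $f_{T,t}$, as functions of the window, converge to $f_1,\dots,f_k$. This convergence is locally uniform and uniform in $t$, with a common linear envelope. Only lags up to $2k$ contribute to their covariances, so the leading block of $\Sigma_T$ converges to $\Sigma^{(k)}$.

Put

$$W_T=(\Sigma_T+K^{-1}I)^{-1},\qquad P_T=\Gamma_T^\top W_T\Gamma_T,\qquad M_T=P_T^{-1}\Gamma_T^\top W_T.$$

Restricting the analogue of (7) to its first $k$ coordinates gives $P_T\succeq\mathcal I_k-o(1)I$ for every $k$. Thus $P_T^{-1}\preceq\Omega+o(1)I$. Since $|W_T|\le K$ and $|\Gamma_T|\lesssim1$ in operator norm, we have $|M_T|\lesssim1$, and $\hat M-M_T$ is negligible.

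### A.3 The Limit Law

Expand $U$ about $\tilde B$. By (12), the remainder at $B_T$ is $O_P(T^{-(q-1)/2})$ up to a power of $K$. Using $\hat M\hat\Gamma=I$ and (13), we get

$$\sqrt T(\hat B-B_T)=-T^{-1/2}\sum_tM_Tf_{T,t}+o_P(1).$$

The leading term has covariance $\Omega_T=M_T\Sigma_TM_T^\top\preceq P_T^{-1}$. By Section A.2, $\hat M\hat\Sigma\hat M^\top-\Omega_T$ is negligible.

In the order $1,T,2,T-1,\dots$, the summands are $O(K)$-dependent. For centered $m$-dependent variables $\xi_t$ whose sum has variance one, the Kolmogorov distance of the sum from $N(0,1)$ is at most $C(m+1)^{q-1}\sum_t\mathrm E|\xi_t|^q$ (Chen and Shao, 2004, Theorem 2.6).

Pass to a subsequence on which $\Omega_T$ converges. For each linear combination with positive limiting variance, this bound is $\lesssim T^{1-q/2}$. The other linear combinations tend to zero in probability. The Cramér–Wold device gives the asserted approximation.

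### A.4 The Pilot

Choose $k$ as in (R). Choose an open ball about $B$, contained in $\mathcal C$, on which the Jacobian of $(\bar U_j)_{j\le k}$ differs from $\Gamma^{(k)}$ by less than a third of its least singular value. By compactness, there is $k'\ge k$ such that $(\bar U_j)_{j\le k'}$ has no zero in $\mathcal C$ outside this ball.

For $j\le k'$, the truncation and limit arguments of Section A.2 apply at each fixed matrix and do not involve the pilot. With (12), they show that $U_j$ and $\partial U_j$ converge to $\bar U_j$ and $\partial\bar U_j$ in probability, uniformly on $\mathcal C$. Hence there is $c>0$ such that, with probability tending to one,

$$\sum_{j\le k'}|U_j(B^*)-U_j(B_T)|^2\ge c\,|B^*-B_T|^2\qquad\text{for all }B^*\in\mathcal C.$$

By (14), the pilot criterion is $O_P(1/T)$ at $B_T$, and therefore also at $\tilde B$. This gives $\tilde B-B_T=O_P(T^{-1/2})$. □

## Appendix B. Proof of Lemma 6

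### B.1 The Perturbed Activity Levels

Let $\lambda=1$ with probability $1-\eta$. Otherwise let $\lambda$ have density $p_0(l)=\frac32\min(l^2,l^{-4})$ on $(0,\infty)$. Then

$$\mathrm E\lambda^\alpha=1-\eta+\frac{9\eta}{9-\alpha^2},\qquad|\operatorname{Re}\alpha|<3.$$

For $|\operatorname{Re}\alpha|\le\frac32$ we have $|9-\alpha^2|\ge27/4$, so this transform has no zero there when $\eta<3/7$.

Define $\mu^\eta$ by multiplying all $v_i(t)$ by independent copies $\lambda_i(t)$ of $\lambda$. Condition (F) and the convergence in $\mathcal W_q$ follow because $\lambda^{-2}$ and $\lambda^q$ are integrable.

To prove (a), realize both models on the space of $(V,\lambda,Z)$ and define $\langle\cdot,\cdot\rangle$ there by the same formula. The scores satisfy $\|\ell_H^\eta-\ell_H\|\le C\sqrt\eta\,|h|$.

Let $F$ be a finite combination of the generators of $\mathcal F^\eta$, and put $\bar F=\mathrm E[F\mid V,Z]$. Averaging over the multipliers preserves the form $y\,g(w)$. It also preserves the form (9), with $\chi$ replaced by its average over the multipliers of both windows. Thus $\bar F\in\mathcal F$. Jensen's inequality, applied to sums of shifts, gives $\|\bar F\|\le\|F\|$. Since $\langle F,\ell_H\rangle=\langle\bar F,\ell_H\rangle$,

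$$|\langle F,\ell_H^\eta\rangle|\le\|F\|\,\big(\|\Pi\ell_H\|+C\sqrt\eta\,|h|\big).$$

Lemma 4 now gives (a).

Condition (10) also holds under $\mu^\eta$. It says that the complex measure $\mathrm E[|y|^\alpha;\sigma y>0,w\in dw]$ is nonzero. The perturbation multiplies this measure by $\mathrm E\lambda^\alpha\ne0$ and convolves it multiplicatively with the laws of the other multipliers. This convolution is injective, as one sees by taking Fourier transforms in logarithmic coordinates on each orthant.

In the rest of the proof we work under $\mu^\eta$.

### B.2 Comparison with a Product Measure

Let $\nu(dy)=(1+|y|)^{-4}dy$. For each signal density we have

$$\rho(y)\le\mathrm E|\psi(z)|,\qquad y^4\rho(y)\le4\,\mathrm E|z|^3+\mathrm E[z^4|\psi(z)|]<\infty.$$

The density of $\lambda z$ is $(1-\eta)\rho(y)$ plus $\eta$ times

$$\int_0^\infty\rho(y/l)\,l^{-1}p_0(l)\,dl=\tfrac32\,\mathrm E\big[\min(y^2|z|^{-3},\,|z|^3y^{-4});\ yz>0\big]\qquad(y\ne0).$$

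The integral is continuous and positive on $\mathbb R$, and of exact order $y^{-4}$ at both infinities. So the law of $\lambda z$ lies between two positive multiples of $\nu$.

For $u\ne0$, the ratio of $|u|^{-1}(1+|y/u|)^{-4}$ to $(1+|y|)^{-4}$ lies between $|u|^{-1}$ and $|u|^3$. This has two consequences.

First, condition on the unperturbed activity levels and use their moments. The law of any finite set of source coordinates then lies between two positive multiples of the corresponding product of copies of $\nu$.

Second, the dilation $F(y)\mapsto F(uy)$ has norm at most

$$\omega(u)=\max(|u|^{-1/2},|u|^{3/2})$$

on $L^2(\nu)$. Note that $\int\omega\,d\nu<\infty$.

### B.3 Reduction to One Coordinate

Let $G$ satisfy the hypothesis of (b). For each of its coordinates $c=(i,t)$, define

$$(Q_cF)(u)=\mathrm EF(uz_i),\qquad u>0.$$

This is a bounded operator from $L^2(\nu)$ to $L^2(\nu|_{(0,\infty)})$. Let $\Pi_c$ be the orthogonal projection onto its kernel.

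The law of a finite activity segment has a component with everywhere positive density. Hence $\mathrm E[G\mid V]=0$ implies $(\bigotimes_cQ_c)G=0$. The range of $\bigotimes_cQ_c^*$ is dense in $\bigotimes_c(\ker Q_c)^\perp$, so $\prod_c(1-\Pi_c)G=0$. Telescoping gives

$$G=\sum_cG_c,\qquad G_c=\Pi_c\prod_{c'<c}(1-\Pi_{c'})G,\qquad Q_cG_c=0.$$

Shift each $G_{(i,t)}$ so that its distinguished time is zero, and sum over $t$. This writes $G=\sum_iF_i$ in $\mathcal H$, where $F=F_i$ is a square-integrable function of a window $(y,w)$ with $y=s_i(0)=vz$. It satisfies

$$\int F(u\zeta,w)\,\rho_i(\zeta)\,d\zeta=0\qquad\text{for all }u>0,\text{ for almost every }w. \tag{15}$$

The identity extends from almost every $u$ to every $u$ because $u^{-1}\int F(y,w)\rho_i(y/u)\,dy$ is continuous in $u$, by dominated convergence.

By (15), a signal score $a$ satisfies $\langle G,a(z_i)\rangle=\mathrm E[F_i\,a(z_i(0))]$. The centered function $\mathrm E[F\mid z]$ is therefore a multiple of $z$. Subtract from $F$ a suitable multiple of $y$, which lies in $\mathcal F^\eta$ and satisfies (15). Since $\rho_i>0$, we may then assume

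$$\mathrm EF(v\zeta,w)=0\qquad\text{for almost every }\zeta\in\mathbb R. \tag{16}$$

It remains to show that (15) and (16) imply $F\in\mathcal F^\eta$.

### B.4 Completeness of the Swap Kernels

For a sign $\sigma$ and a bounded $g$, put

$$\chi(r,w,w')=-\sigma F(-\sigma r,w)\,g(w'),$$

enlarging the window if necessary. Although $\chi$ may be unbounded, $f_\chi\in\mathcal F^\eta$. Indeed, the functions (9) for its truncations converge almost everywhere and are dominated by

$$C\,\mathrm E'\big[\,|F(-\sigma|yy'|,w)|+|F(-\sigma|yy'|,w')|\,\big].$$

This bound is square integrable by Section B.2 and Minkowski's inequality.

The second term of (9) vanishes, as we see by conditioning on $z'$ and applying (16). We claim that the first term gives

$$f_\chi(y,w)=\mathrm E'\big[F(y|y'|,w)\,g(w');\ \sigma y'>0\big]. \tag{17}$$

For $\sigma y<0$ this is immediate. For $\sigma y>0$, the first term is $-\mathrm E'[F(|y|y',w)g(w');\sigma y'<0]$. By (15), the same expectation over all $y'$ is zero. The term therefore equals $\mathrm E'[F(|y|y',w)g(w');\sigma y'>0]$, and on this event $|y|y'=y|y'|$.

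For $u>0$, let $F^u(y,w)=F(uy,w)$. This function again satisfies (15) and (16). It is continuous in $u$ as an element of $\mathcal H$, with $\|F^u\|\le C\omega(u)$. Thus

$$e\ \longmapsto\ \int_0^\infty F^u\,e(u)\,du \tag{18}$$

is a bounded map from $L^1((0,\infty),\omega\,du)$ to $\mathcal H$. Let $e_{\sigma,g}$ be the density of the signed measure $\mathrm E[g(w);\sigma y>0,|y|\in du]$. By (17), applied to every $F^u$, the map (18) sends all dilates of all $e_{\sigma,g}$ into $\mathcal F^\eta$.

We now use the Tauberian theorem of Nyman (1950) and Korenblum (1958) for $L^1(\mathbb R,e^{|x|}dx)$; see also Hedenmalm (1985). After the substitution $x=\log u$, and with $\hat e(\alpha)=\int u^\alpha e(u)\,du$, it reads as follows.

> The dilates of a family in $L^1((0,\infty),\omega\,du)$ span a dense subspace if its transforms have no common zero in $-\frac12\le\operatorname{Re}\alpha\le\frac32$, and some member satisfies
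> $$\limsup\ \exp(-\pi|\xi|/2)\,\log|\hat e(\tfrac12+\mathrm i\xi)|=0$$
> both as $\xi\to+\infty$ and as $\xi\to-\infty$.

The first hypothesis is (10). For the second, take any nonzero $e=e_{\sigma,g}$. Since $|e(u)|\le C(1+u)^{-4}$, its transform is bounded and analytic on the wider strip $|\operatorname{Re}\alpha-\frac12|<\frac54$. The maps $\alpha\mapsto\exp\{\mp\frac{2\pi\mathrm i}5(\alpha-\frac12)\}$ carry this strip onto the right half-plane and its central line onto the positive axis.

By the Phragmén–Lindelöf principle, a nonzero bounded analytic function on that half-plane cannot decay faster than every exponential along the positive axis. Hence

$$\log|\hat e(\tfrac12+\mathrm i\xi)|\ge-C\exp(2\pi|\xi|/5)$$

along sequences tending to $+\infty$ and to $-\infty$. As $2\pi/5<\pi/2$ and $\hat e$ is bounded, the second hypothesis holds.

The whole range of (18) therefore lies in $\mathcal F^\eta$. Letting $e$ run through probability densities whose supports shrink to $u=1$ gives $F\in\mathcal F^\eta$. □
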